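# Existence sets of τ^w-contingent derivatives in parametric vector optimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine where the contingent and τ^w-contingent derivatives of a single-valued Lipschitz Borwein perturbation map with values in a Banach space $Y$ can be empty. For one real parameter and $\dim Y=\infty$, the exceptional sets of the contingent derivative are exactly the null coanalytic sets if $Y$ has the Radon–Nikodým property, and exactly the coanalytic sets otherwise. The same holds for the τ^w-contingent derivative if $Y$ is nonreflexive and either contains no copy of $\ell^1$, has the Schur property, or is an $L^1$-space. If $Y$ contains $C[0,1]$, the exceptional sets of the τ^w-contingent derivative are exactly the Lebesgue measurable $\boldsymbol\Pi^1_2$ sets. For these classes of spaces we also describe all pairs of exceptional sets and, for separable parameter spaces, all pairs of domains at a fixed parameter.

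**Key words:** Parametric vector optimization, τ^w-contingent derivative, Borwein perturbation map, Radon–Nikodým property, analytic set

## 1. Introduction

Sensitivity formulas of the kind initiated by Tanino [21] are informative only where the derivative of the perturbation map is nonempty. In an infinite-dimensional objective space, the contingent derivative of a Lipschitz map can be empty. Two remedies are to assume directional compactness [4] and to take weak limits, which gives the τ^w-contingent derivative [18]. Le and Pham [12] combined them to differentiate the Borwein perturbation map, and their Examples 2.8 and 2.9 separate the resulting compactness notions at one point. This suggests a question. *On which sets of parameters, and in which sets of directions, can each derivative be empty?*

For real Lipschitz functions on the line, Zahorski [23] identified the nondifferentiability sets as the null $G_{\delta\sigma}$ sets; see also [8]. For curves in infinite-dimensional spaces, Ponomarev and Turowska constructed Lipschitz maps whose graphs have a tangent everywhere but which are nondifferentiable on a given countable [15] or porous [16] set. In [17], they realized compact sets of directions as contingents at one point. Turowska [22] gave a Lipschitz curve whose graph has a trivial contingent everywhere. Becker [3] showed that pointwise limits of subsequences produce arbitrary $\boldsymbol\Sigma^1_2$ sets; see also Kaufman [10]. We know of no earlier characterization of the exceptional sets of either derivative.

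For a Lipschitz map $b:\mathbb R\to Y$, let $E(b)$ and $E^w(b)$ be the sets of parameters at which the contingent derivative and the τ^w-contingent derivative, respectively, have an empty value. We obtain the following exact descriptions, where RNP stands for the Radon–Nikodým property.

| $Y$ | possible sets $E(b)$ | possible sets $E^w(b)$ |
|---|---|---|
| reflexive, $\dim Y=\infty$ | null coanalytic | $\emptyset$ |
| nonreflexive with RNP, Schur or without $\ell^1$ | null coanalytic | null coanalytic |
| without RNP, and Schur, without $\ell^1$, or $L^1(\mu)$ | coanalytic | coanalytic |
| containing $C[0,1]$ | coanalytic | measurable $\boldsymbol\Pi^1_2$ |

The set $E(b)\setminus E^w(b)$, on which the weak derivative is a gain, is always null. Theorem 4.4 describes all pairs $(E(b),E^w(b))$ in these spaces.

Section 2 fixes the setting and proves the complexity bounds. Section 3 describes the two domains at a fixed parameter. Section 4 lets a real parameter vary.

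## 2. Preliminaries

All Banach spaces are real, and $K\subset Y$ is a pointed closed convex cone. Other cones contain $0$ but need not be convex. We write $|\cdot|$ for Lebesgue measure and $\delta_i$ for the unit vectors of $\ell^1$. As in [12], the problem
$$(\mathrm{PVO}_p)\qquad \mathrm{Min}_K F(p),\qquad F(p):=\{f(p,x):x\in C(p)\},\quad p\in P,$$
has the Borwein perturbation map
$$\mathcal B(p):=\{y\in F(p):\ \mathrm{cl\,cone}(F(p)-y)\cap(-K)=\{0\}\}.$$

**Definition 2.1** Let $G:P\rightrightarrows Y$ and $\bar y\in G(\bar p)$. We write $v\in DG(\bar p,\bar y)(u)$ if there are $h_n\downarrow0$, $u_n\to u$ and $v_n\to v$ with $\bar y+h_nv_n\in G(\bar p+h_nu_n)$. Requiring only weak convergence of $v_n$ defines $D^wG(\bar p,\bar y)(u)$.

For a Lipschitz map $b:P\to Y$ we abbreviate these to $Db(p)$ and $D^wb(p)$. In this case one may take $u_n=u$. The next lemma shows that such maps are the perturbation maps arising under the global form of assumptions (i), (iii) and (iv) of [12, Proposition 3.5], when $K$ is normal.

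**Lemma 2.2**

(i) *Let $K$ be normal and $F$ be Lipschitz in the Hausdorff sense. If $\mathcal B(p)=\{b(p)\}$ and $F(p)\subset b(p)+K$ for all $p$, then $b$ is Lipschitz.*

(ii) *For any $K$, every Lipschitz $b:P\to Y$ is the Borwein perturbation map of a problem with Lipschitz $F$ and $F(p)\subset b(p)+K$.*

**Proof** (i) Let $z=b(p)-b(p')$. The Lipschitz property of $F$ gives $z_1\le_K z\le_K z_2$ with $\|z_i\|\le L\|p-p'\|$, where $L$ is independent of $p,p'$. Normality gives the claim.

(ii) Take $f(p,x)=x$ and $C(p)=b(p)+K$. □

We use the following known results.

- **(F1)** Every infinite-dimensional Banach space contains a normalized basic sequence. It can be chosen weakly null if the space lacks the Schur property [1, Chapter 1].
- **(F2)** A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6].
- **(F3)** In a separable space not containing $\ell^1$, every point in the weak closure of a bounded set is the weak limit of a sequence from that set [6, 19].
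- **(F4)** $Y$ has the RNP if and only if every Lipschitz map $\mathbb R\to Y$ is differentiable almost everywhere [5, Theorem 5.21].

In Polish spaces, analytic sets are the continuous images of Borel sets, and $\boldsymbol\Sigma^1_2$ sets are the continuous images of coanalytic sets. Their complements are the coanalytic and $\boldsymbol\Pi^1_2$ sets, respectively. Analytic sets are Lebesgue measurable. See [11] for these classes and their closure properties.

We consider two hypotheses, in which copies are isomorphic copies.

- **(H1)** $Y$ contains no copy of $\ell^1$, or $Y$ has the Schur property, or $Y=L^1(\mu)$.
- **(H2)** $Y$ contains a copy of $C[0,1]$.

Every $L^r(\mu)$, $1\le r\le\infty$, and every $C(\Omega)$ with $\Omega$ compact Hausdorff satisfies one of them. Indeed, $C(\Omega)$ contains no $\ell^1$ if $\Omega$ is scattered and contains $C[0,1]$ otherwise [14].

**Definition 2.3** A pair $(A,A^w)$ of subsets of a Polish space $M$ is *admissible for $Y$* if:

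(a) $A\subset A^w$ and $A$ is analytic;

(b) $A^w$ is $\boldsymbol\Sigma^1_2$ when (H2) holds, and analytic when it does not;

(c) $A^w=M$ when $Y$ is reflexive, and $A^w=A$ when $Y$ has the Schur property.

**Lemma 2.4** *Let $P$ be separable and $b:P\to Y$ be Lipschitz. Then $\{(p,u):Db(p)(u)\ne\emptyset\}$ is analytic and $\{(p,u):D^wb(p)(u)\neq\emptyset\}$ is $\boldsymbol\Sigma^1_2$. Under (H1), the second set is analytic.*

**Proof** The closed span $Z$ of $b(P)$ is separable. The sequence $\big((b(p+h_nu)-b(p))/h_n\big)_n\in Z^{\mathbb N}$ depends continuously on $(p,u,(h_n))$, and $h_n\downarrow 0$ is a Borel condition. It therefore suffices to prove the corresponding assertions for the sets $V$ and $W$ of bounded sequences in $Z$ having a norm convergent and a weakly convergent subsequence, respectively.

The set $V$ is analytic, since being Cauchy is a Borel condition. Give $B_{Z^*}$ its compact metrizable weak* topology, so that evaluation on $B_{Z^*}\times Z$ is continuous. A bounded sequence $(z_n)$ belongs to $W$ exactly when
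$$\exists (n_j)\ \exists z\ \forall\phi\in B_{Z^*}:\quad \phi(z_{n_j}-z)\to0,$$
where $(n_j)$ is increasing. Hence $W$ is $\boldsymbol\Sigma^1_2$.

If $Y$ has the Schur property, then $W=V$. If $Y=L^1(\mu)$, embed $Z$ in $L^1[0,1]$. By the Dunford–Pettis theorem, $(z_n)\in W$ exactly when some subsequence satisfies the Borel condition $\lim_k\sup_j\|(|z_{n_j}|-k)^+\|_1=0$. So $W$ is analytic in both cases.

If $Y$ contains no $\ell^1$, then by (F3) the set $W$ consists of the bounded sequences with a weak cluster point. A point $z$ is not a weak cluster point of $(z_n)$ exactly when there are $k$ and $\phi_1,\dots,\phi_k\in B_{Z^*}$ with
$$\max_{i\le k}|\phi_i(z_n-z)|\ge1/k\quad\text{for all }n\ge k.$$
For fixed $k$, this defines a closed set of pairs $((z_n),z)$, because $(B_{Z^*})^k$ is compact. The cluster relation is therefore Borel, and $W$ is analytic. □

## 3. The τ^w-contingent derivative of the Borwein perturbation map at a fixed parameter

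Let $(M,d)$ be a nonempty complete separable metric space, and put $\rho=\min\{d,1\}$.

**Definition 3.1** A *code* is a sequence of maps $x_n:M\to Y$, $n\ge1$, that are all bounded by a constant $L$ and $L$-Lipschitz. For $0\le\lambda\le1$, put $x_{n+\lambda}=(1-\lambda)x_n+\lambda x_{n+1}$. The code *represents* $(A,A^w)$ if:

- **(R1)** for $p\in A$ (resp. $p\in A^w$), the sequence $(x_n(p))_{n\in\mathbb N}$ has a norm (resp. weakly) convergent subsequence;
- **(R2)** if $x_{s_j}(p)$ converges in norm (resp. weakly) for some real $s_j\to\infty$, then $p\in A$ (resp. $p\in A^w$).

Let $A\subset M$ be analytic. Add to $M$ an isolated point $\infty$ at $\rho$-distance $1$ from all other points, and choose a continuous surjection $\pi:\mathbb N^{\mathbb N}\to A\cup\{\infty\}$. Let $I=(\mathbb N\cup\{0\})\times\mathbb N$. Given a sequence $(\sigma^n)$ in $\mathbb N^{\mathbb N}$, define a code with nonnegative values in $\ell^1(I)$ by
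$$c_n(p)=\rho(p,\pi(\sigma^n))\,\delta_{0,n}+\sum_{k\ge1}2^{-k}\delta_{k,\sigma^n(k)}.\tag{3.1}$$

**Lemma 3.2** *Let $p\in M$.*

(i) *If $p=\pi(\sigma)$ and $\sigma^{n_j}\to\sigma$, then $c_{n_j}(p)$ converges in $\ell^1(I)$.*

(ii) *If $s_j\to\infty$ and $c_{s_j}(p)$ converges in the supremum norm, then $p\in A$.*

**Proof** (i) The limit is $\sum_k2^{-k}\delta_{k,\sigma(k)}$.

(ii) Let $n_j$ be an integer nearest to $s_j$, so that $0\le c_{n_j}(p)\le2c_{s_j}(p)$. A convergent sequence in $c_0(I)$ is uniformly small outside a finite subset of $I$. Hence $\rho(p,\pi(\sigma^{n_j}))\to0$, and $\{\sigma^{n_j}(k):j\in\mathbb N\}$ is finite for every $k$. A subsequence of $(\sigma^{n_j})$ thus converges to some $\sigma$, and $p=\pi(\sigma)\in A$. □

The next construction uses a compact family of sets, in the manner of Talagrand's adequate families [20].

**Lemma 3.3** *Let $A^w\subset M$ be $\boldsymbol\Sigma^1_2$. There is a code $(y_n)$ with values in a separable Banach space such that $(y_n(p))$ never has a norm convergent subsequence, and has a weakly convergent subsequence exactly when $p\in A^w$.*

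**Proof** Write $A^w=\pi(H)$, where $\pi:\mathbb N^{\mathbb N}\to M$ is continuous and $H$ is coanalytic. Choose a tree $\mathcal T$ on $\mathbb N\times\mathbb N$ such that
$$\tau\notin H\iff\exists\beta\in\mathbb N^{\mathbb N}\ \forall m:\ (\tau|m,\beta|m)\in\mathcal T.\tag{3.2}$$
Let $\mathbb S$ be the set of nonempty finite sequences of positive integers, ordered by extension, and let $|a|$ be the length of $a\in\mathbb S$. Let $\mathcal F\subset2^{\mathbb S}$ consist of all antichains, together with all finite or infinite chains $a_1\prec a_2\prec\cdots$ that satisfy, for every $m$ for which $a_m$ exists,
$$\exists\beta\in\mathbb N^m:\quad (a_m|m,\beta)\in\mathcal T\ \text{ and }\ \beta(i)\le|a_i|\ \ (i\le m).\tag{3.3}$$

We check that $\mathcal F$ is compact. A set outside $\mathcal F$ contains two distinct comparable nodes. In addition, it either contains two incomparable nodes or is a chain violating (3.3) at some $m$. In the last case, the violation is determined by which initial segments of $a_m$ belong to the set. So nonmembership is always witnessed by finitely many coordinates. Finite sets are dense in $\mathcal F$, because one can pass to finite subsets of antichains and to initial parts of chains.

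Define $\chi_a\in C(\mathcal F)$ by $\chi_a(\Lambda)=1$ if $a\in\Lambda$, and $\chi_a(\Lambda)=0$ otherwise. Enumerate $\mathbb S=\{a^n\}$ without repetition, and let $\hat a\in\mathbb N^{\mathbb N}$ be $a$ followed by ones. Put
$$y_n(p)=\big(\chi_{a^n},\ \rho(p,\pi(\hat a^n))\delta_n\big)\in C(\mathcal F)\oplus\ell^1 .$$
Singletons belong to $\mathcal F$, so the $\chi_a$ are $1$-separated. Hence no subsequence converges in norm.

Let $p=\pi(\tau)$ with $\tau\in H$. Suppose that some $\Lambda\in\mathcal F$ contains infinitely many nodes $\tau|k$. Then $\Lambda$ is a chain of initial segments of $\tau$. By (3.3) and König's lemma, there is a $\beta$ as in (3.2), a contradiction. Thus $\chi_{\tau|k}\to0$ pointwise and boundedly, hence weakly. Along these nodes, the second component of $y_n(p)$ tends to $0$ in norm. This gives a weakly null subsequence.

Conversely, suppose that a subsequence $y_{n_j}(p)$ converges weakly. The Schur property of $\ell^1$ gives $\rho(p,\pi(\hat a^{n_j}))\to0$. The weak limit of $\chi_{a^{n_j}}$ is continuous and vanishes on the finite members of $\mathcal F$, so it is zero. Consequently, $\{a^{n_j}\}$ contains no infinite member of $\mathcal F$, and in particular no infinite antichain. By Ramsey's theorem, it contains infinitely many initial segments of one $\tau\in\mathbb N^{\mathbb N}$. It follows that $p=\pi(\tau)$.

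If $\tau\notin H$, take $\beta$ from (3.2) and select among these segments a chain with $|a_i|\ge\beta(i)$ for all $i$. This chain belongs to $\mathcal F$, a contradiction. Hence $p\in A^w$. □

**Proposition 3.4** *For every Banach space $Y$, every admissible pair $(A,A^w)$ in $M$ is represented by a code with values in $Y$.*

**Proof** If $\dim Y<\infty$, then $A=A^w=M$, and we take $x_n=0$. Otherwise, fix a dense sequence $(\sigma^n,\tau^n)$ in $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$. Every point of this space is the limit of a subsequence. Let $(c_n)$ be given by (3.1) for $A$ and $(\sigma^n)$.

Take a basic sequence $(e_i)_{i\in I}$ as in (F1), with $I$ enumerated in any order. Define $T:\ell^1(I)\to Y$ by $T\delta_i=e_i$. The coefficient functionals are uniformly bounded, so Lemma 3.2 shows that $(Tc_n)$ satisfies the norm parts of (R1) and (R2).

*Case 1: $Y$ is reflexive or has the Schur property.* Take $x_n=Tc_n$. The weak parts of (R1) and (R2) follow from Definition 2.3(c).

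*Case 2: $Y$ is neither reflexive nor Schur, and $A^w$ is analytic.* Here $(e_i)$ is weakly null, so $T$ is weakly compact by Krein's theorem. Fix $\phi\in Y^*$ of norm one. The set $\{y:\|y\|\le2,\ \phi(y)=1\}$ contains a ball of a hyperplane and so is not weakly compact. By (F2), it contains a basic sequence $(e_i')_{i\in I}$. Define $T'\delta_i=e_i'$. We claim that
$$\xi_j\in\ell^1(I),\ \ \xi_j\ge0,\ \ T'\xi_j\text{ weakly convergent}\quad\Longrightarrow\quad\xi_j\text{ converges in }\ell^1(I).\tag{3.4}$$
Indeed, the weak limit has an expansion $\sum_i\xi(i)e'_i$ with $\xi(i)=\lim_j\xi_j(i)\ge0$. Applying $\phi$ gives $\sum_i\xi(i)=\lim_j\|\xi_j\|_1$, and Scheffé's lemma proves (3.4).

Let $(c_n')$ be given by (3.1) for $A^w$ and $(\tau^n)$, and put $x_n=Tc_n+T'c_n'$. If $p\in A$, then $c_n(p)$ and $c'_n(p)$ converge along a common subsequence by Lemma 3.2(i). If $p\in A^w$, then $c_n'(p)$ converges along a subsequence, and $Tc_n(p)$ converges weakly along a further one. This proves (R1).

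Suppose that $x_{s_j}(p)$ converges weakly. Passing to a subsequence, we may assume that $Tc_{s_j}(p)$ converges weakly. By (3.4), $c'_{s_j}(p)$ converges in $\ell^1(I)$, so $p\in A^w$. If $x_{s_j}(p)$ converges in norm, then so does $Tc_{s_j}(p)$, and $p\in A$. This proves (R2).

*Case 3: (H2) holds.* By the Banach–Mazur theorem, it suffices to work in any separable Banach space. With $(y_n)$ from Lemma 3.3, put
$$x_{2n}=(c_n,0),\qquad x_{2n-1}=(0,y_n).$$
Then (R1) holds. Suppose that $x_{s_j}(p)$ converges weakly, where $s_j\to\infty$. Write
$$x_{s_j}(p)=\big(\lambda_jc_{n_j}(p),(1-\lambda_j)y_{m_j}(p)\big)$$
with integers $n_j,m_j\to\infty$, and pass to a subsequence with $\lambda_j\to\lambda$.

If $\lambda>0$, then $c_{n_j}(p)$ converges weakly in $\ell^1(I)$, hence in norm, and $p\in A\subset A^w$. If $\lambda=0$, then $y_{m_j}(p)$ converges weakly. In that case $p\in A^w$, and $x_{s_j}(p)$ does not converge in norm. This proves (R2). □

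**Theorem 3.5** *Let $P\neq\{0\}$ be separable, let $Y$ satisfy (H1) or (H2), and let $\Gamma,\Gamma^w\subset P$ be cones. There is a Lipschitz map $b:P\to Y$ with*
$$\operatorname{dom}Db(0)=\Gamma,\qquad\operatorname{dom}D^wb(0)=\Gamma^w$$
*if and only if $(\Gamma,\Gamma^w)$ is admissible for $Y$. The "if" part holds for every Banach space $Y$.*

**Proof** Necessity follows from Lemma 2.4 and the boundedness of the difference quotients.

For sufficiency, let $M$ be the unit sphere of $P$, and let $(x_n)$ represent $(\Gamma\cap M,\Gamma^w\cap M)$. Put $b(0)=0$ and
$$b(ru)=r\,x_{s(r)}(u),\qquad s(r)=\max\{1,-\ln r\},\qquad r>0,\ u\in M.$$
The map $s\mapsto x_s(u)$ is bounded by $L$ and is $2L$-Lipschitz. Hence $r\mapsto b(ru)$ is $3L$-Lipschitz. Moreover, for $r'\ge0$ and $u'\in M$,
$$\|b(ru)-b(ru')\|\le Lr\|u-u'\|\le2L\|ru-r'u'\|.$$
Thus $b$ is $5L$-Lipschitz. Since $b(hu)/h=x_{s(h)}(u)$ and $s(e^{-n})=n$, conditions (R1) and (R2) give the two domains. □

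**Corollary 3.6** *The assertion that $\operatorname{dom}D^wb(0)$ is Lebesgue measurable for every Lipschitz $b:\mathbb R^2\to C[0,1]$ is independent of ZFC, provided that ZFC is consistent.*

**Proof** By Theorem 3.5, these domains are exactly the cones over $\boldsymbol\Sigma^1_2$ subsets of the circle. The assertion is therefore equivalent to the measurability of all $\boldsymbol\Sigma^1_2$ sets of reals. This fails in Gödel's constructible universe [9, Chapter 25], and it holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ [13]. □

## 4. The τ^w-contingent derivative of the Borwein perturbation map with a varying real parameter

Now let $P=\mathbb R$. For a Lipschitz map $b:\mathbb R\to Y$ and $h\ne0$, put $\Delta_hb(p)=(b(p+h)-b(p))/h$. The exceptional sets are
$$E(b)=\{p:\operatorname{dom}Db(p)\ne\mathbb R\},\qquad E^w(b)=\{p:\operatorname{dom}D^wb(p)\ne\mathbb R\}.$$

The map $b$ is *directionally compact* at $p$ if every sequence $\Delta_{h_n}b(p)$ with $h_n\to0$ has a norm convergent subsequence. Passing to subsequences gives two rules. First, adding a map that is directionally compact at $p$ changes neither domain at $p$. Second, a convergent series of such maps with summable Lipschitz constants is directionally compact at $p$.

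Given $b$, let $Z$ be the closed span of its range. Choose $(\phi_k)\subset B_{Z^*}$ with $\|z\|=\sup_k|\phi_k(z)|$ on $Z$, and put $g_k=(\phi_k\circ b)'$. Call a scalar sequence *representable* if it equals $(\phi_k(v))_k$ for some $v\in Z$. The next lemma is classical in substance; compare [2].

**Lemma 4.1** *For almost every $p$, if $(g_k(p))_k$ is representable, then $b$ is differentiable at $p$. In particular, $b$ is differentiable at almost every $p$ for which $\operatorname{dom}D^wb(p)\neq\{0\}$.*

**Proof** Let $(z_j)$ be dense in $Z$, and put $r_j=\sup_k|g_k-\phi_k(z_j)|$. Almost every $p$ is a Lebesgue point of all $r_j$ at which all $g_k$ exist. If $v$ represents $(g_k(p))_k$ at such a point, then
$$\|\Delta_hb(p)-z_j\|\le\frac1h\int_p^{p+h}r_j\ \longrightarrow\ r_j(p)=\|v-z_j\|.$$
Letting $z_j$ approach $v$ gives $b'(p)=v$. Finally, any weak limit of difference quotients at $p$ represents $(g_k(p))_k$. □

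**Lemma 4.2** *Let $Y$ fail the RNP, and let $Q\subset\mathbb R$ be nonempty and compact. There is a $1$-Lipschitz map $w_Q:\mathbb R\to Y$ with $w_Q(0)=0$ that is directionally compact at every $p\notin Q$ and satisfies $\operatorname{dom}D^ww_Q(p)=\{0\}$ at every $p\in Q$.*

**Proof** By (F4), some Lipschitz $b$ is nondifferentiable on a set of positive measure. By Lemma 4.1 and Lusin's theorem, there is a compact set $\Omega$ with $m=|\Omega|>0$ such that every $g_k|_\Omega$ is continuous and $(g_k(t))_k$ is nonrepresentable for every $t\in\Omega$.

We first remove the complement of $\Omega$ from the parametrization. The rule $1_{(t,t']}\mapsto b(t')-b(t)$ extends to a bounded operator $\Phi:L^1(\mathbb R)\to Z$ with $\phi_k(\Phi\psi)=\int\psi g_k$. Put
$$\theta(t)=|\Omega\cap(-\infty,t]|,\qquad w(r)=\Phi\big(1_{\Omega\cap\{\theta\le r\}}\big),\quad0<r<m.$$
The map $\theta$ carries Lebesgue measure on $\Omega$ to Lebesgue measure on $[0,m]$. Hence $w$ is Lipschitz, and $\phi_k(\Delta_hw(r))$ is the mean of $g_k$ over the part of $\Omega$ where $\theta$ lies strictly between $r$ and $r+h$.

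These parts shrink to the point $\max\theta^{-1}(r)$ as $h\downarrow0$, and to $\min\theta^{-1}(r)$ as $h\uparrow0$. Both points lie in the closed set $\Omega$. Therefore, at every $r$:

$(*)$ on each side, the limits of $\phi_k(\Delta_hw(r))$ as $h\to0$ exist and form a nonrepresentable sequence.

After an affine change of variable, we may assume that $w$ is defined on an open interval containing $Q+[-1,1]$. Let
$$Q'=Q\cup\{t:\operatorname{dist}(t,Q)\in\{1,\tfrac12,\tfrac13,\dots\}\}.$$
This compact set has no accumulation point outside $Q$, and it accumulates at every point of $Q$ from both sides. Let $w_Q$ equal $w$ on $Q'$, be affine on the closure of each bounded complementary interval, and be constant on the closures of the two unbounded ones. Then $w_Q$ is Lipschitz. Off $Q$ it is locally piecewise affine, hence directionally compact.

For $p\in Q$ and small $h$, let $p+h'$ and $p+h''$ be the points of $Q'$ nearest to $p+h$ on its two sides. The numbers $h',h''$ have the sign of $h$ and tend to $0$ with $h$. The quotient $\Delta_hw_Q(p)$ is a convex combination of $\Delta_{h'}w(p)$ and $\Delta_{h''}w(p)$. Thus $(*)$ holds for $w_Q$ at $p$, and no sequence $\Delta_{h_n}w_Q(p)$ with $h_n\to0$ converges weakly. It remains to subtract a constant and rescale the values. □

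The next proof uses rapidly thinning open sets, as in the proofs of Zahorski's theorem [8, 23]. Each small interval essentially meets only two consecutive layers, which is why (R2) involves only two consecutive terms of a code.

**Lemma 4.3** *Let $N\subset\mathbb R$ be a null $G_\delta$ set, and let a code on $\mathbb R$ represent $(A,A^w)$. There is a Lipschitz map $b_0:\mathbb R\to Y$ that is directionally compact at every $p\notin N$ and satisfies, for $p\in N$,*
$$\operatorname{dom}Db_0(p)=\begin{cases}\mathbb R,&p\in A,\\ \{0\},&p\notin A,\end{cases}\qquad \operatorname{dom}D^wb_0(p)=\begin{cases}\mathbb R,&p\in A^w,\\ \{0\},&p\notin A^w.\end{cases}$$

**Proof** Choose open sets $U_1\supset U_2\supset\cdots$ with intersection $N$ such that
$$|U_n|\le\frac1n,\qquad\int_{U_{n+1}}\frac{dt}{\operatorname{dist}(t,\mathbb R\setminus U_n)}\le2^{-n}.$$
This can be done inductively, because $N$ is null and the integrand is locally bounded on $U_n$. If a compact interval $J$ is not contained in $U_n$, then the denominator is at most $|J|$ on $J$. Hence
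$$J\not\subset U_n\quad\Longrightarrow\quad|J\cap U_{n+1}|\le2^{-n}|J|.\tag{4.1}$$

Put $g(t)=x_n(t)$ on $U_n\setminus U_{n+1}$ and $g(t)=0$ elsewhere. Let $b_0(p)=\int_0^pg$, a Bochner integral. Write $J$ for the compact interval with endpoints $p$ and $p+h$, and put $\lambda_n=|J\cap(U_n\setminus U_{n+1})|/|J|$. Then
$$\Big\|\Delta_hb_0(p)-\sum_n\lambda_nx_n(p)\Big\|\le L|h|.\tag{4.2}$$

Let $p\notin N$. For all large $m$ we have $p\notin U_m$, so (4.1) gives $\sum_{n>m}\lambda_n\le2^{-m}$ for every $h$. The sums in (4.2) thus lie within $L2^{-m}$ of the compact set $\operatorname{co}\{0,x_1(p),\dots,x_m(p)\}$. They form a totally bounded set, so $b_0$ is directionally compact at $p$.

Let $p\in N$. For small $h$, let $n=n(h)$ be the largest integer with $J\subset U_n$. Then $n(h)\to\infty$ as $h\to0$. We have $\lambda_i=0$ for $i<n$ and $\sum_i\lambda_i=1$. Since $J\not\subset U_{n+1}$, (4.1) gives $\sum_{i\ge n+2}\lambda_i\le2^{-n-1}$. With $s(h)=n+\lambda_{n+1}$, we obtain
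$$\|\Delta_hb_0(p)-x_{s(h)}(p)\|\le L|h|+L2^{-n(h)}\to0.\tag{4.3}$$
By (R2), the two domains are $\{0\}$ when $p\notin A$ and $p\notin A^w$, respectively.

Finally, fix a side of $p$, and let $p+h_n$ be the endpoint on that side of the component of $U_n$ containing $p$. Then $|h_n|\le1/n$. The corresponding interval $J$ lies in $U_n$ except for this endpoint, so (4.1) gives $\lambda_n\ge1-2^{-n}$. Hence $\|\Delta_{h_n}b_0(p)-x_n(p)\|\to0$, and (R1) gives the remaining assertions. □

**Theorem 4.4** *Let $Y$ satisfy (H1) or (H2), and let $E,E^w\subset\mathbb R$. There is a Lipschitz map $b:\mathbb R\to Y$ with $E(b)=E$ and $E^w(b)=E^w$ if and only if the following conditions hold:*

(i) *$(\mathbb R\setminus E,\ \mathbb R\setminus E^w)$ is admissible for $Y$;*

(ii) *$E\setminus E^w$ is null;*

(iii) *$E$ is null when $Y$ has the RNP.*

*The "if" part holds for every Banach space $Y$. Moreover, $b$ can be chosen so that, at every parameter, each of the two domains is $\mathbb R$ or $\{0\}$.*

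**Proof** Condition (i) is necessary by Lemma 2.4, applied with $u=\pm1$, and by the boundedness of the difference quotients. Conditions (ii) and (iii) are necessary by Lemma 4.1 and (F4).

Conversely, assume (i)–(iii). The set $E$ is measurable, and so is $E^w$ by (ii). Choose at most countably many disjoint nonempty compact sets $Q_k\subset E^w$ whose union $Q$ covers almost all of $E^w$. If $E^w$ is null, choose none. Otherwise $Y$ fails the RNP by (iii), so Lemma 4.2 applies to each $Q_k$.

The set $E\setminus Q$ is null and $\mathbb R\setminus Q$ is $G_\delta$. Hence there is a null $G_\delta$ set $N$ with
$$E\setminus Q\subset N\subset\mathbb R\setminus Q.$$
By Proposition 3.4, some code represents $(\mathbb R\setminus E,\mathbb R\setminus E^w)$. Let $b_0$ be given by Lemma 4.3 for this code and $N$, and put
$$b=b_0+\sum_k2^{-k}w_{Q_k}.$$
This map is Lipschitz. The sets $N,Q_1,Q_2,\dots$ are disjoint, so at each parameter at most one summand fails to be directionally compact. There are three cases.

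- If $p\in Q_k$, then $p\in E^w\subset E$, and both domains are $\{0\}$ by Lemma 4.2.
- If $p\in N$, the domains are those of $b_0$, and Lemma 4.3 gives the required values.
- If $p\notin N\cup Q$, then $p\notin E$ and $b$ is directionally compact at $p$. Both domains are $\mathbb R$.

This proves the theorem. □

**Corollary 4.5** *Let $Y$ be infinite-dimensional, and let $b$ range over the Lipschitz maps $\mathbb R\to Y$.*

(i) *The sets $E(b)$ are exactly the null coanalytic sets if $Y$ has the RNP, and exactly the coanalytic sets otherwise.*

(ii) *If $Y$ is nonreflexive and satisfies (H1), the sets $E^w(b)$ have the same description.*

(iii) *Under (H2), the sets $E^w(b)$ are exactly the Lebesgue measurable $\boldsymbol\Pi^1_2$ sets.*

(iv) *$Y$ has the RNP if and only if, for every $b$, there is at least one $p$ with $\operatorname{dom}D^wb(p)\ne\{0\}$.*

**Proof** The restrictions follow from Lemmas 2.4 and 4.1 and from (F4). For the constructions in (i) and (ii), apply the "if" part of Theorem 4.4 to $(E,\emptyset)$ when $Y$ is reflexive, and to $(E,E)$ otherwise. Here we use that an infinite-dimensional reflexive space has the RNP and is not Schur.

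Under (H2), $Y$ contains $c_0$, so it is not reflexive, not Schur, and fails the RNP. For (iii), take a $G_\delta$ set $E\supset E^w$ with $E\setminus E^w$ null. For (iv), take $E=E^w=\mathbb R$ when $Y$ fails the RNP. □

The following example shows that weak limits can rescue the sensitivity formula of [12] on a residual set of parameters.

**Example 4.6** Let $Y=\ell^2$ and $K=\ell^2_+$, and let $N$ be the set of Liouville numbers, a dense null $G_\delta$ set. Apply Lemma 4.3 to the constant code $x_n=e_n$, where $(e_n)$ is the standard basis. This code represents $(\emptyset,\mathbb R)$. Let $F=b_0+K$, so that $\mathcal B=\{b_0\}$.

For $p\in N$, the quotients $\Delta_hb_0(p)$ belong to $K$. By (4.3), they tend weakly to $0$ while staying bounded away from $0$ in norm. Consequently, with $y=b_0(p)$,
$$DF(p,y)(-1)=D^wF(p,y)(-1)=K,\qquad D^w\mathcal B(p,y)(-1)=\{0\},\qquad D\mathcal B(p,y)(-1)=\emptyset .$$
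Thus, at every $p\in N$ and in the direction $-1$, the formula $D^w\mathcal B=\mathrm{BoMin}_KD^wF$ holds and its norm analogue fails.

**Remark 4.7** Suppose that $\operatorname{int}K\ne\emptyset$ and that $b$ is $L$-Lipschitz. Choose $e$ with $e+LB_Y\subset K$. Then $|u|e\in D(b+K)(p,b(p))(u)$ for all $p$ and $u$. Hence the profile rule $D^w(b+K)=D^wb+K$ fails at every point of $E^w(b)$. In $C[0,1]$ it can fail at every parameter. Therefore [12, Lemma 2.12], which is stated there for arbitrary Banach spaces, needs a further hypothesis such as reflexivity.

**Remark 4.8** If $Y$ satisfies neither (H1) nor (H2), all the constructions remain valid. So do all the necessary conditions, except that the existence sets of $D^w$ are shown only to be $\boldsymbol\Sigma^1_2$. We do not determine their exact class in these spaces. Nor do we treat exceptional sets of parameters when $\dim P>1$.
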